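# Distributed Output Regulation at a Transmission Zero: Sharp Convergence Rates for Linear Compensators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider uncertain linear agents that learn, by consensus, the internal model of an exosystem with purely imaginary eigenvalues. We ask what happens when the learned model converges to a transmission zero of an agent. If exponential closed-loop stability is not required, the answer depends on how fast the compensator's matrices converge. For a stabilizable, detectable, right-invertible nominal agent whose output matrix has full row rank, we obtain two sharp thresholds. (1) For a diagonalizable exosystem, one linear compensator can regulate all nearby nonresonant plants with bounded states if and only if its permitted convergence rate is not integrable. (2) Regulating the nearby resonant plants as well is possible at rate $1/t$ and impossible at rate $o(1/t)$. In the latter design the states grow with the least integer exponent that any regulating input allows. We apply the design to output synchronization with no common initial model.

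## I. INTRODUCTION

In distributed output regulation, a network of agents must track or reject signals produced by an exosystem that only some of them observe. Robust designs rest on the internal model principle [1], [2]. They require *nonresonance*: no eigenvalue of the exosystem may be a transmission zero of an agent.

Kawamura, Cai and Kishida [3] treat agents that do not initially know the exosystem. Each agent estimates the roots of its minimal polynomial by consensus and inserts the estimates into a linear time-varying compensator. An estimate that meets a purely imaginary zero is led around it on a semicircle. The *destination* of the estimate is still assumed not to be a zero, although the agent does not know that destination in advance.

In this paper we ask whether a converging linear compensator can regulate robustly when the destination is a zero. Classical theory rules this out if the limiting closed loop is exponentially stable. The goal stated in [3], however, is only that the regulated output tend to zero. We show that this goal can be met, and we determine how slowly the compensator must converge.

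There are three contributions.

1. We find the two thresholds described in the abstract (Theorem 1). The impossibility statements hold for every finite compensator order and assume no stability of the limiting loop.
2. We construct a compensator of rate $1/t$ that needs no condition on the zeros (Theorem 2). It works for every plant stabilized by a chosen nominal stabilizer, whenever some input regulates that plant with polynomial growth, and it attains the least integer growth exponent.
3. We synchronize right-invertible agents that start from arbitrary frequencies, even if the agreed frequencies are zeros (Theorem 3).

Besides [3], the closest work is that of Afshar and Paunonen [4], who prove an internal model principle for converging compensators with an exponentially stable limiting loop. Recent time-varying theories retain a nonresonance condition [5] or assume minimum phase [6]. The switching laws of [7], [8] dispense with knowledge of the plant's gain at the exosystem frequencies, but they are nonlinear and concern nonresonant plants. To our knowledge, the thresholds found here are new.

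Our construction borrows three ideas. Linear time-varying control can handle large uncertainty, in particular by probing [9], [10]. The transpose of an unknown plant can be applied through experiments [11]. Friction proportional to $1/k$ gives useful decay rates in two-step iterations [12].

Section II states the problems and Section III builds the controller. Section IV gives the main results, and Section V proves the thresholds. Section VI treats synchronization and Section VII concludes. The lemmas are proved in the Appendix.

## II. PRELIMINARIES

We write $\sigma(\cdot)$ for the spectrum and $\partial=d/dt$. A matrix is *stable* if its eigenvalues have negative real parts. The letter $c$ denotes a positive constant that may decrease from line to line. Constants, including those in $O(\cdot)$, may depend on the plant and the initial conditions.

### A. Agents and Exosystem

Omitting its index $i$, each agent has dynamics
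$$\dot x=Ax+Bu+Pw_0,\qquad z=Cx+Du+Qw_0,\qquad \dot w_0=S_0w_0, \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $z\in\mathbb R^q$. The *plant* $(A,B,C,D,P,Q)$ is uncertain, and its nominal value carries the subscript $0$. Put
$$\Sigma(s)=\begin{bmatrix}A-sI&B\\ C&D\end{bmatrix}.$$
The plant is *right invertible* if $\Sigma(s)$ has rank $n+q$ for some $s$. It is *nonresonant* if this holds for every $s\in\sigma(S_0)$, and *resonant* otherwise.

**Definition 1.** Let $d\ge0$ be an integer. A plant and a signal $w_0$ are *$d$-feasible* if (1) has a trajectory with $z\to0$ and $(x,u)=O(t^d)$.

This trajectory may be chosen with full knowledge of the plant and of $w_0$.

### B. Communication Digraphs

The agents are nodes $1,\dots,N$ and the exosystem is node $0$. The weight $a_{ij}(t)\ge0$ of the edge from $j$ to $i$ is bounded and piecewise continuous, and $a_{0j}=0$.

A node is a *uniform root* if there are $\tau,\epsilon>0$ such that, for every $t$, it reaches all nodes along edges with $\int_t^{t+\tau}a_{ij}>\epsilon$.

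### C. Problem Statement

As in [3], an agent holds an estimate $w_i$ of $w_0$ and feeds $e=Cx+Du+Qw_i$ to a compensator
$$\dot\xi=E(t)\xi+F(t)e,\qquad u=K(t)\xi. \tag{2}$$
Its matrices are real, piecewise continuous, and independent of the true plant and of the states. The network will make $e-z$ decay exponentially, so we state the problems for one agent.

**Definition 2.** A *rate* is a continuous function $r:[0,\infty)\to(0,1]$ that tends to zero. The compensator *has rate $r$* if, for some constant matrices and some $c>0$,
$$(E,F,K)(t)-(E_\infty,F_\infty,K_\infty)=O(r(t)+e^{-ct}).$$

The requirements below must hold for all initial states and all exponentially decaying $e-z$, including $e=z$.

**Problem 1 (Regulation around a zero).** Find a compensator (2) such that, for every nonresonant plant in some neighborhood of the nominal plant, $z\to0$, and $(x,\xi)$ is bounded whenever $w_0$ is.

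**Problem 2 (Regulation on a zero).** Solve Problem 1 so that $z\to0$ also holds for the resonant plants in the neighborhood.

### D. Motivating Example

Take the first nominal agent in [3, Section II-D], set $P=0$, and perturb the last entry of $B$ by $\epsilon$. Its output $x_1$ has transfer function
$$\frac{s^2+0.36+\epsilon}{s^3-1}.$$
Suppose the reference turns out to be $\cos 0.6t$. The gain at that frequency is $-\epsilon/(1+0.216\,\mathrm j)$, which reverses its sign with $\epsilon$. At $\epsilon=0$, tracking needs an input of linearly growing amplitude. Problem 1 asks for one compensator for all small $\epsilon\ne0$, and Problem 2 adds $\epsilon=0$.

## III. STRUCTURE OF DISTRIBUTED CONTROLLER

**Assumption 1.** Node $0$ is a uniform root.

**Assumption 2.** $(A_0,B_0)$ is stabilizable and $(C_0,A_0)$ is detectable.

**Assumption 3.** $\sigma(S_0)\subset\mathrm j\mathbb R$.

Fix any constant compensator $(E_s,F_s,K_s)$ that stabilizes the nominal plant. Let $\mathcal U$ be the open set of all plants that it stabilizes, with $P,Q$ arbitrary. This set does not depend on $S_0$.

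### A. Distributed exosystem generator

Let $p$ be the minimal polynomial of $S_0$ and $\lambda_0$ the vector of its roots. Let $\bar p$ be the monic polynomial with the same roots, each taken once. We use the generator of [3], which builds on [13]:
$$\begin{aligned}\dot S_i&=\textstyle\sum_j a_{ij}(S_j-S_i),\qquad \dot\lambda_i=\sum_j a_{ij}(\lambda_j-\lambda_i),\\ \dot w_i&=\textstyle S_iw_i+\sum_j a_{ij}(w_j-w_i).\end{aligned} \tag{3}$$
The following property is essentially known.

**Lemma 1.** Under Assumptions 1 and 3, $S_i-S_0$, $\lambda_i-\lambda_0$ and $w_i-w_0$ decay exponentially.

### B. Distributed dynamic compensator

We describe two designs together.

- *Design A* is for diagonalizable $S_0$ and a rate with $\int_0^\infty r=\infty$. It uses $\nu=1$.
- *Design B* is for general $S_0$. It uses $\nu=n+1$.

Put $\ell=\nu\deg p$, fix an integer $M>3\ell$, and let $\delta_k=k^{-M}$.

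**1) Internal model.** Let $p_t(s)$ be $\prod_j(s-\lambda_{i,j}(t))$ with its coefficients replaced by their real parts. Define $\bar p_t$ likewise, keeping only those $j$ for which $|\lambda_{i,j}-\lambda_{i,j'}|\ge1/(1+t)$ for all $j'<j$. By Lemma 1, $p_t\to p$ and $\bar p_t\to\bar p$ exponentially.

Let $G(t)$ and $G_1$ be the companion matrices of $p_t^\nu$ and $(s+1)^\ell$, with the coefficients in the first column. Then $G(t)=G_1+H(t)\Gamma$, where $\Gamma=[1\ 0\cdots0]$. These matrices act blockwise on longer vectors. The compensator contains
$$\dot\zeta=E_s\zeta+F_se,\qquad \dot f=G_1f+H(t)e,\qquad u=K_s\zeta+\Gamma\eta, \tag{4}$$
with $f\in\mathbb R^{q\ell}$ and $\eta\in\mathbb R^{m\ell}$.

Let $\dot\Psi=G(t)\Psi$, $\Psi(0)=I$, and write
$$\theta=\Psi^{-1}\eta,\qquad \phi=\Psi^{-1}f.$$
We shall prescribe $\dot\theta$, which means that $\dot\eta=G(t)\eta+\Psi\dot\theta$.

With $G_\infty=\lim G(t)$, the matrix $e^{-G_\infty t}(G(t)-G_\infty)e^{G_\infty t}$ decays exponentially. Hence $e^{-G_\infty t}\Psi$ and its inverse converge exponentially. So there is an invertible $\Psi_\infty$ such that $\Psi^{\pm1}-\bar\Psi^{\pm1}$ decays exponentially, where $\bar\Psi=e^{G_\infty t}\Psi_\infty$.

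The entries of $\Gamma\bar\Psi$ form a basis of $\mathcal S=\ker p^\nu(\partial)$. The matrix $R=\Psi_\infty^{-1}\bar p(G_\infty)\Psi_\infty$ satisfies
$$R^\ell=0,\qquad \bar p(\partial)^j\bar\Psi=\bar\Psi R^j. \tag{5}$$

Consider a plant in $\mathcal U$ and a constant vector $\vartheta$. In (1) and (4), replace $\eta$ by $\bar\Psi\vartheta$, $e$ by $z$, and $H$ by its limit. The resulting stable system for $X=(x,\zeta,f)$ has a unique solution $X_\vartheta$ with entries in $\mathcal S$. Along this solution,
$$z=\Gamma\bar\Psi(T\vartheta+b),\qquad f=\bar\Psi(T\vartheta+b). \tag{6}$$
The first identity defines the matrix $T$ and vector $b$, which the agent does not know. The second follows by substitution in (4).

**2) Equations to be solved.** We want $T\theta+b=0$ with $R^j\theta=0$ for the smallest possible $j$. Consider
$$\begin{aligned}&T\theta+b=0,\\ &(R^j)^\top R^j\theta+T^\top\pi_j+(R^{j+1})^\top\pi_j'=0\qquad(1\le j<\ell).\end{aligned} \tag{7}$$
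Write these equations as $L\omega+\bar b=0$, where $\omega$ collects $\theta$ and all the $\pi_j,\pi_j'$.

**Lemma 2.** Suppose $T\theta^*+b=0$ and $R^{d+1}\theta^*=0$. Then (7) is solvable, and every solution satisfies $R^{d+1}\theta=0$.

Let $\rho$ have the dimension of $\bar b$. Write $y=(\omega,\rho)=(\theta,y')$, and put
$$g_1(y)=(0,\ L\omega+\bar b),\qquad g_2(y)=(-L^\top\rho,\ 0).$$
Each of $\pm g_1,\pm g_2$ has the form
$$g(y)=W(R)y+J(T\theta+b)+\sum_{j=1}^hU_jTV_jy'. \tag{8}$$
Here $J,U_j,V_j$ are known constant matrices, and $W$ is a known polynomial in the entries of $R$. Indeed, $T$ multiplies $\theta$ only in the first equation of (7), and each other occurrence of an entry of $T$ gives one term of the sum.

**3) Schedule.** Time is divided into rounds $[t_k,t_{k+1})$, $k\ge1$, with $t_1=0$. Each round has the same number of slots. A weight $\alpha(t)$ has integral one on every slot. In round $k$ these are chosen as follows.

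- In Design A, a slot is an interval on which $\int r=k$, and $\alpha=r/k$.
- In Design B, a slot is an interval $[t',t'+k^2)$, and $\alpha(t)=k^{-2}\alpha_0((t-t')/k^2)$. Here $\alpha_0\ge0$ is a fixed smooth function supported in $(0,1)$ with integral one.

Slots last at least $k$. In Design B, $1+t$ is comparable to $k^3$ during round $k$. In both designs, therefore,
$$\|\Psi^{\pm1}\|+|w_0|=O(k^{3\ell})\quad\text{during round }k. \tag{9}$$
The agent can compute $R_k=\Psi(t_k)^{-1}\bar p_{t_k}(G(t_k))\Psi(t_k)$, and $R_k=R+O(e^{-ck})$.

We add a state $v=(v_\omega,v_\rho)$ of the same size as $y$. In each slot, the components of $y$ and $v$ not mentioned are held constant. For $g$ as in (8), set $V_0=0$ and $U_0=\delta_kJ-\sum_{j\ge1}U_j$. The operation $\mathrm{Load}(g)$ has four steps.

1. One slot with $\dot v=3\alpha(\log\delta_k)v$.
2. For each $j=0,\dots,h$, four slots:
   - *probe*: $\dot\theta=\alpha\delta_kV_jy'$;
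   - *wait*;
   - *read*: $\dot v=\alpha\delta_kU_j\phi$;
   - *restore*: $\dot\theta=-\alpha\delta_kV_jy'$.
3. One slot with $\dot v=\alpha\delta_k^2W(R_k)y$.
4. One slot with $\dot v=-3\alpha(\log\delta_k)v$.

Its purpose is to add $\delta_k^{-1}g(y)$ to $v$ using only small coefficients. Three further operations take one slot each:
$$\begin{aligned}\mathrm{Move}_\rho&:\ \dot\rho=\alpha\delta_kk^{-1/2}v_\rho,\\ \mathrm{Move}_\omega&:\ \dot\omega=\alpha\delta_kk^{-1/2}v_\omega,\\ \mathrm{Damp}&:\ \dot\rho=-(4M/k)\alpha\rho,\quad \dot v=-(4M/k)\alpha v.\end{aligned}$$
Round $k$ consists of
$$\mathrm{Load}(g_1),\ \mathrm{Move}_\rho,\ \mathrm{Load}(-g_1),\ \mathrm{Load}(g_2),\ \mathrm{Move}_\omega,\ \mathrm{Load}(-g_2),\ \mathrm{Damp}.$$
This completes Design A, whose state is $\xi=(\zeta,f,\eta,y',v)$.

**4) Reaching rate $1/t$.** In Design B, the coefficients of steps 1 and 4 are still too large. Write the equation for $v$ as $\dot v=\kappa(t)v+v^\circ$, where $\kappa=\pm3\alpha\log\delta_k$ in these steps and $\kappa=0$ elsewhere. Then $\kappa$ is smooth and $\kappa v^\circ=0$. Design B has one more state $\chi$, and replaces this equation by
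$$\dot v=\chi+v^\circ,\qquad \dot\chi=(\dot\kappa+\kappa^2)v-\frac{5M}{1+t}(\chi-\kappa v). \tag{10}$$
For $\psi=\chi-\kappa v$, direct calculation gives
$$\dot v=\kappa v+v^\circ+\psi,\qquad \dot\psi=-\Big(\kappa+\frac{5M}{1+t}\Big)\psi.$$
Step 4 undoes step 1, so $\delta_k^3\le\exp\int_0^t\kappa\le1$ during round $k$. Thus $\psi=O(k^{-12M})$. Its contribution to $v$ within one operation is
$$O(k^2\cdot k^{3M}\cdot k^{-12M})=O(k^{-4M-2}). \tag{11}$$

## IV. MAIN RESULTS

**Theorem 1.** Let Assumptions 2 and 3 hold. Suppose that the nominal plant is right invertible and resonant, and that $\operatorname{rank}C_0=q$.

(i) For diagonalizable $S_0$, Problem 1 has a solution of rate $r$ if and only if $\int_0^\infty r=\infty$. The "only if" part does not need diagonalizability.

(ii) Problem 2 has a solution of rate $1/(1+t)$. It has no solution of any rate $r$ with $t\,r(t)\to0$.

Under Assumption 1, the solutions can be taken to be the distributed designs of Section III. The impossibility statements hold even if $S_0$ is known and $e=z$. Existence follows from the next result, which assumes nothing about the zeros.

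**Theorem 2.** Let Assumptions 1–3 hold. Consider a plant in $\mathcal U$ and a signal $w_0$ that are $d$-feasible, with arbitrary $x(0)$ and $\xi(0)$.

(a) If $S_0$ is diagonalizable, $\int_0^\infty r=\infty$ and $d=0$, then Design A has rate $r$, $z\to0$, and $(x,\xi)$ is bounded.

(b) Design B has rate $1/(1+t)$, and
$$z=O(t^{\ell-M/3}),\qquad (x,\xi)=O(t^d).$$

**Remark 1.** Design B does not use $d$, so it attains the least feasible exponent for each plant. In the example of Section II-D, it gives bounded states for small $\epsilon\neq0$ and $O(t)$ states for $\epsilon=0$. In that example, a rate of order $1/(t\log t)$ suffices for Problem 1 but not for Problem 2. A rate of order $1/(t\log^2t)$ suffices for neither.

**Remark 2.** The results are asymptotic. We claim no tolerance of persistent measurement noise and no bound on transients that is uniform over $\mathcal U$. By (16) below, no solution of Problem 2 can make the resonant nominal loop uniformly exponentially stable.

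Two more lemmas are needed.

**Lemma 3.** Let Assumption 3 hold. If a plant and $w_0$ are $d$-feasible, then (1) has a trajectory $(x^*,u^*)$ with $z\equiv0$ that is annihilated by both $\bar p(\partial)^{d+1}$ and $p(\partial)^{n+1}$. A right-invertible plant and any $w_0$ are $d$-feasible for some $d$. A nonresonant plant and any $w_0=O(t^d)$ are $d$-feasible.

**Lemma 4.** For any real matrix $L$, define
$$\mathcal A_k(\omega,\rho)=(\omega-k^{-1/2}L^\top\rho^+,\ e^{-4M/k}\rho^+),\qquad \rho^+=\rho+k^{-1/2}L\omega.$$
Then $\mathcal A_k$ is the identity on $\ker L\times\{0\}$ and preserves its orthogonal complement. On that complement, $\|\mathcal A_{k-1}\cdots\mathcal A_j\|=O((j/k)^{2M})$ uniformly for $k>j\ge1$.

The exponent in Lemma 4 does not depend on $L$. This is why one compensator can serve plants arbitrarily close to resonance.

*Proof of Theorem 2.*

*Step 1: rate.* We work in the coordinates $\xi$. The matrix $K$ is constant, and $G,H$ converge exponentially. By (9) and $M>3\ell$, all scheduled coefficients other than $\kappa$ are $O(\alpha/k)$.

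In Design A, these coefficients and $\kappa=O(r\log k/k)$ are $O(r)$. In Design B, $\alpha/k=O(k^{-3})$, $\dot\kappa+\kappa^2=O(k^{-4}\log^2k)$, and $\kappa$ is bounded. Hence (10) gives rate $1/(1+t)$.

*Step 2: measurements.* Let $t$ lie in a read slot of round $k$, and put $\Theta=1+\sup_{[0,t]}|\theta|$. Stability and (9) give $X=O(k^{3\ell}\Theta)$ on $[0,t]$.

Since the start of the preceding wait slot, $\theta$ has had a constant value $\vartheta$. On that interval, $X-X_\vartheta$ obeys a fixed stable system whose input at time $s$ is $O(e^{-cs}k^{3\ell}\Theta)$. The interval starts after time $k$ and has length at least $k$. Therefore (6) yields
$$\phi(t)=T\vartheta+b+O(e^{-ck}\Theta). \tag{12}$$

*Step 3: one round.* Put $y_k=y(t_k)$, $v_k=v(t_k)$, and
$$Y_k=1+\sup_{t\le t_k}|y(t)|+\max_{j\le k}|v_j|,\qquad \varepsilon_k=e^{-ck}Y_k+k^{-4M-2}.$$
The choice of $U_0$ gives the identity
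$$\delta_k\sum_{j=0}^hU_j\big(T(\theta+\delta_kV_jy')+b\big)+\delta_k^2W(R)y=\delta_k^2g(y).$$
As long as $y=O(Y_k)$, equations (11) and (12) thus show that $\mathrm{Load}(g)$ restores $y$ exactly and changes $v$ by $\delta_k^{-1}g(y)+O(\varepsilon_k)$. Here powers of $k$ are absorbed by decreasing $c$.

The Move that follows $\mathrm{Load}(g_j)$ then changes $y$ by $k^{-1/2}g_j(y)+O(|v_k|+\varepsilon_k)$. Taking the seven operations in order, we obtain throughout the round
$$y=O(1+|y_k|+|v_k|+\varepsilon_k)=O(Y_k). \tag{13}$$

In either design, the trajectory of Lemma 3 has entries in $\mathcal S$; in Design A this uses $d=0$ and $p=\bar p$. Write $u^*=\Gamma\bar\Psi\theta^*$. Uniqueness gives $X_{\theta^*}=(x^*,0,0)$, so $T\theta^*+b=0$. By (5), $R^{d+1}\theta^*=0$. Lemma 2 now provides $y^*=(\omega^*,0)$ with $L\omega^*+\bar b=0$.

The map $g_1$ depends only on $\omega$, and $g_2$ only on $\rho$. Hence $\mathrm{Load}(-g_j)$ cancels $\mathrm{Load}(g_j)$ up to $O(\varepsilon_k)$, and
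$$v_{k+1}=e^{-4M/k}v_k+O(\varepsilon_k), \tag{14}$$
$$y_{k+1}-y^*=\mathcal A_k(y_k-y^*)+O(|v_k|+\varepsilon_k). \tag{15}$$

*Step 4: convergence.* Decrease $c$ once more and set $\Xi_k=1+\sum_{j<k}e^{-cj}Y_j$. Equation (14) gives $v_k=O(k^{-4M}\Xi_k)$. Then (15) and Lemma 4 give $y_k=O(\Xi_k)$, and (13) gives $Y_k=O(\Xi_k)$. It follows that $\Xi_{k+1}\le(1+O(e^{-ck}))\Xi_k$, so $\Xi_k$ is bounded.

The error term in (15) is therefore $O(k^{-4M})$. Applying Lemma 4 on its two subspaces, we get
$$y_k-y_\infty=O(\delta_k^2),\qquad y_\infty=(\omega_\infty,0),\qquad L\omega_\infty+\bar b=0.$$
Every value $g(y)$ loaded in round $k$ is thus $O(\delta_k^2)$. The probe and read slots contribute $O(\delta_k)$. So $v$ and $y-y_\infty$ are $O(\delta_k)$ throughout the round. In Design B we also have $\chi=\kappa v+\psi\to0$.

*Step 5: output and growth.* By (9), $\eta-\bar\Psi\theta_\infty=O(k^{3\ell-M})$ during round $k$. Stability gives the same bound for $X-X_{\theta_\infty}$. Since $T\theta_\infty+b=0$, the output of $X_{\theta_\infty}$ is zero. Hence $z=O(k^{3\ell-M})$, which proves both claims about $z$.

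By Lemma 2, $R^{d+1}\theta_\infty=0$, so $\bar p(\partial)^{d+1}$ annihilates $\bar\Psi\theta_\infty$ as well as $\bar\Psi\theta^*$. Consequently $\bar p(\partial)^{d+1}(X_{\theta_\infty}-X_{\theta^*})$ solves the unforced stable system. Its entries lie in $\mathcal S$, so it vanishes. Thus $\bar\Psi\theta_\infty$ and $X_{\theta_\infty}$ are $O(t^d)$, and so is $(x,\xi)$. ∎

## V. NECESSITY OF SLOW CONVERGENCE

The following lemma shows that a rapidly converging system passes boundedness on to its limit.

**Lemma 5.** Let $\Delta(t)$ be piecewise continuous and tend to zero. Suppose that all solutions of the real system $\dot X=(\mathbf M+\Delta(t))X$ are bounded.

(i) If $\Delta$ is integrable or $\Delta=o(1/t)$, then $e^{\mathbf Mt}$ is bounded for $t\ge0$.

(ii) If $\Delta$ is integrable and $\mathbf HX(t)\to0$ for every solution, then $\mathbf He^{\mathbf Mt}\to0$.

*Proof of Theorem 1.* Right invertibility is an open condition, so Theorem 2 and Lemma 3 give the existence statements. For the converse, suppose that (2) solves Problem 1 with a rate that is integrable or $o(1/t)$. Take $e=z$.

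*Step 1: resonance forces growth.* Choose $\lambda\in\sigma(S_0)$ and a row $(l_1,l_2)\ne0$ that annihilates the nominal $\Sigma(\lambda)$. Let $S_0\bar w=\lambda\bar w$ with $\bar w\ne0$. Fix $P,Q$ close to their nominal values with $(l_1P+l_2Q)\bar w\ne0$.

Restrict the exosystem to the span of $\operatorname{Re}\bar w$ and $\operatorname{Im}\bar w$, on which its solutions are bounded. By linearity we may use complex solutions. Write
$$\mu=\begin{bmatrix}A&B\\C&D\end{bmatrix},$$
with nominal value $\mu_0$. For $\mu=\mu_0$ and $w_0=e^{\lambda t}\bar w$, every input gives
$$\frac d{dt}\big(e^{-\lambda t}l_1x\big)=(l_1P+l_2Q)\bar w-e^{-\lambda t}l_2z. \tag{16}$$
Hence $z\to0$ forces $|x(t)|\ge ct$ for large $t$.

*Step 2: the limiting loop.* Close the loop with $(E_\infty,F_\infty,K_\infty)$. The state $(x,\xi,w_0)$ has output matrix $\mathbf H(\mu)$ and system matrix
$$\mathbf M(\mu)=\mathbf M(\mu_0)+\mathbf B(\mu-\mu_0)\mathbf C,\qquad \mathbf B=\begin{bmatrix}I&0\\0&F_\infty\\0&0\end{bmatrix},\quad \mathbf C=\begin{bmatrix}I&0&0\\0&K_\infty&0\end{bmatrix}.$$
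By Lemma 5, $e^{\mathbf M(\mu)t}$ is bounded for every nonresonant $\mu$ near $\mu_0$.

These $\mu$ are dense near $\mu_0$: replacing $A$ by $A+\epsilon I$ makes a right-invertible plant nonresonant for all but finitely many $\epsilon$. By continuity, no $\mathbf M(\mu)$ with $\mu$ near $\mu_0$ has an eigenvalue with positive real part.

For $\Omega(s)=\mathbf C(sI-\mathbf M(\mu_0))^{-1}\mathbf B$, we have
$$\det(sI-\mathbf M(\mu))=\det(sI-\mathbf M(\mu_0))\,\det\big(I-\Omega(s)(\mu-\mu_0)\big), \tag{17}$$
$$\Omega(s)\begin{bmatrix}A_0-sI\\C_0\end{bmatrix}=-\begin{bmatrix}I\\0\end{bmatrix}. \tag{18}$$
The second identity follows from the first block column of $sI-\mathbf M(\mu_0)$.

*Step 3: $\Omega$ has no imaginary pole.* Suppose that an entry of $\Omega$ has leading term $\gamma(s-s_0)^{-h}$ at $s_0\in\mathrm j\mathbb R$, with $h\ge1$. Perturb the entry of $\mu_0$ in the transposed position by a small real $\epsilon$. By (17), there is an eigenvalue
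$$s_0+(\epsilon\gamma)^{1/h}(1+o(1))$$
for each choice of the root. Since $\epsilon$ may have either sign, these eigenvalues avoid the open right half-plane only if $h=1$ and $\gamma$ is purely imaginary.

An imaginary pole of $\Omega$ is therefore simple, with residue $\mathrm j[Z_1\ Z_2]$ for real $Z_1,Z_2$. If $s_0=0$, the residue is also real, so it vanishes. Otherwise (18) gives
$$Z_1(A_0-s_0I)+Z_2C_0=0.$$
The imaginary part yields $Z_1=0$, and $\operatorname{rank}C_0=q$ then yields $Z_2=0$. So there is no such pole.

*Step 4: passage to the nominal plant.* Let $s_0$ be an imaginary eigenvalue of $\mathbf M(\mu_0)$. By Step 3 and (17), it is the only eigenvalue of $\mathbf M(\mu)$ in a fixed small disc, for all $\mu$ near $\mu_0$. Its spectral projection $\Pi(\mu)$ is thus continuous in $\mu$.

For nonresonant $\mu$, boundedness gives $(\mathbf M(\mu)-s_0I)\Pi(\mu)=0$. By density, this also holds at $\mu_0$. Hence $e^{\mathbf M(\mu_0)t}$ is bounded.

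If the rate is integrable, Lemma 5(ii) gives $\mathbf H(\mu)\Pi(\mu)=0$ for nonresonant $\mu$, and therefore at $\mu_0$. All solutions of the limiting loop at $\mu_0$ are then bounded and satisfy $z\to0$. This contradicts Step 1 and proves (i).

If the rate is $o(1/t)$, Gronwall's inequality shows that the solutions of the actual loop at $\mu_0$ are $O(t^{1/2})$. By Step 1, $z$ cannot tend to zero for $w_0=e^{\lambda t}\bar w$. This proves (ii). ∎

**Remark 3.** The argument applies at any right-invertible resonant plant with $\operatorname{rank}C=q$, whether or not it is nominal. For such agents, the robustness radius of every design of integrable rate must shrink to zero as an exosystem eigenvalue approaches a zero. The set $\mathcal U$ in Theorem 2 stays fixed.

## VI. OUTPUT SYNCHRONIZATION

Now remove the exosystem. The agents are
$$\dot x_i=A_ix_i+B_iu_i,\qquad \mathbf y_i=C_ix_i+D_iu_i\in\mathbb R^q.$$
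In [3], the root agents begin with a common nonresonant model. Here the model is negotiated by consensus, an idea studied in [14]. The outcome may then be resonant.

Each agent chooses an arbitrary real frequency vector $\beta_i$, of a length common to all agents. It runs (3) from
$$S_i(0)=\operatorname{diag}(\beta_i)\otimes\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad \lambda_i(0)=(\mathrm j\beta_i,-\mathrm j\beta_i).$$
As in [3], it also runs $\dot Q_i=\sum_ja_{ij}(Q_j-Q_i)$. It applies Design B to $e_i=\mathbf y_i+Q_iw_i$.

**Theorem 3.** Suppose that some agent is a uniform root, that Assumption 2 holds, and that each agent's plant is right invertible and belongs to its set $\mathcal U$. Then, for all $\beta_i$ and all initial states, the generators determine matrices $S^*,Q^*$ and a solution of $\dot w^*=S^*w^*$ such that $\mathbf y_i+Q^*w^*\to0$ for every $i$. Each agent that is nonresonant for $S^*$ has bounded states.

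*Proof.* By the proof of Lemma 1, $S_i,\lambda_i,Q_i$ converge exponentially to common limits, and $S^*$ is skew-symmetric. The same proof shows that $w_i-w^*$ decays exponentially for some bounded solution $w^*$. Hence $e_i$ differs from $z_i=\mathbf y_i+Q^*w^*$ by an exponentially decaying term.

The limit $p$ of $p_t$ is now the characteristic polynomial of $S^*$. The proofs of Theorem 2(b) and Lemma 3 use only that $p$ annihilates the exosystem matrix and that its roots are the eigenvalues. These two results give the claim. ∎

## VII. CONCLUSIONS

A learned internal model can converge onto a transmission zero and still yield robust regulation by a linear compensator. Under the assumptions of Theorem 1, the compensator must converge slowly. A nonintegrable rate is needed for the plants around the zero, and is enough when the exosystem is diagonalizable. Rate $1/t$ also covers the plants on the zero, and rate $o(1/t)$ does not. The least compensator order for these tasks remains open.

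## APPENDIX

*Proof of Lemma 1.* By [15, Theorem 1], if there is a uniform root, the consensus states of $\dot x_i=\sum_ja_{ij}(x_j-x_i)$ form a uniformly exponentially stable set. Add an exponentially decaying input. By variation of constants, the differences $x_i-x_j$ still decay exponentially, and hence so does $\dot x$. Thus $x$ converges exponentially to a consensus state. This applies to $S_i$ and $\lambda_i$.

The variables $\hat w_i=e^{-S_0t}w_i$ obey the consensus equation with input $e^{-S_0t}(S_i-S_0)e^{S_0t}\hat w_i$. The coefficient decays exponentially, and the consensus flow is nonexpansive in the maximum norm. By Gronwall's inequality the $\hat w_i$ are bounded, so they too converge exponentially to a common limit.

Node $0$ is constant in these variables and fixes all the limits. Without node $0$, the same argument applies with $S_0$ replaced by $\lim S_i$, provided its spectrum is imaginary. ∎

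*Proof of Lemma 2.* Let $\mathcal K_j=\ker T\cap\ker R^{j+1}$. Start from $\theta^*$. For $j=\ell-1,\dots,1$ in turn, add an element of $\mathcal K_j$ that minimizes $|R^j\theta|$. Later corrections leave $R^j\theta$ unchanged. So the final vector satisfies, for every $j$,
$$(R^j)^\top R^j\theta\in\mathcal K_j^\perp=\operatorname{im}T^\top+\operatorname{im}(R^{j+1})^\top.$$
This solves (7).

Now take any solution. We have $R^\ell\theta=0$. If $d+1\le j<\ell$ and $R^{j+1}\theta=0$, then $\theta-\theta^*\in\mathcal K_j$. Taking its inner product with the equation of index $j$ gives $|R^j\theta|^2=0$. Downward induction completes the proof. ∎

*Proof of Lemma 3.* Put
$$\hat h(s)=-\begin{bmatrix}P\\Q\end{bmatrix}(sI-S_0)^{-1}w_0(0).$$
For $\operatorname{Re}s>0$, the Laplace transforms of a feasible trajectory satisfy
$$\Sigma(s)\begin{bmatrix}\hat x\\ \hat u\end{bmatrix}=\hat h+\begin{bmatrix}-x(0)\\ \hat z\end{bmatrix}. \tag{19}$$

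Fix $\lambda\in\sigma(S_0)$, of multiplicity $m_\lambda$ in $p$. The Smith form gives $\Sigma=W_1\Lambda W_2$, with $W_1,W_2$ analytic and invertible at $\lambda$. The rectangular diagonal matrix $\Lambda$ has nonzero entries $(s-\lambda)^{n_j}$, $j\le j_0$. The minors of $\Sigma$ have degree at most $n$, so $n_j\le n$. Let $\gamma=W_1^{-1}\hat h$.

At $s=\lambda+\epsilon$ with $\epsilon\downarrow0$, we have $(\hat x,\hat u)=O(\epsilon^{-d-1})$ and $\hat z=o(1/\epsilon)$. Hence
$$\gamma_j=O(\epsilon^{n_j-d-1})+o(1/\epsilon)\quad(j\le j_0),\qquad \gamma_j=o(1/\epsilon)\quad(j>j_0).$$
So $\gamma_j$ can have a pole at $\lambda$ only for $j\le j_0$. Its order is then at most $\min(m_\lambda,d+1-n_j)$.

For $j\le j_0$, divide the principal part of $\gamma_j$ by $(s-\lambda)^{n_j}$. Complete these entries with zeros, multiply by $W_2^{-1}$, and call the principal part of the result $\hat y_\lambda$. Its order is at most $\min(d+1,m_\lambda+n)$, and $\Sigma\hat y_\lambda-\hat h$ is analytic at $\lambda$.

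Let $(x^*,u^*)$ be the inverse transform of $\sum_\lambda\hat y_\lambda$. The rational function $\Sigma\sum_\lambda\hat y_\lambda-\hat h$ has no poles and tends to $(-x^*(0),0)$ at infinity. It is therefore constant, and (19) holds with $z=0$. The real part of this trajectory has the required properties, because $m_\lambda+n\le(n+1)m_\lambda$.

For a right-invertible plant there is no index $j>j_0$, so the construction works without a given trajectory. For a nonresonant plant all $n_j$ also vanish, so the pole orders do not exceed those of $\hat h$. This proves the last two statements. ∎

*Proof of Lemma 4.* The singular value decomposition of $L$ splits $\mathcal A_k$ into the identity on $\ker L$, the factor $e^{-4M/k}$ on $\ker L^\top$, and a two-dimensional block for each singular value $s>0$.

In such a block, put $h_k=sk^{-1/2}$. The undamped step $\rho^+=\rho+h_k\omega$, $\omega^+=\omega-h_k\rho^+$ preserves $\omega^2+\rho^2+h_k\omega\rho$. Define
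$$\mathcal V_k=\omega^2+\rho^2+\Big(h_k-\frac{4M}{kh_k}\Big)\omega\rho=(1+O(k^{-1/2}))(\omega^2+\rho^2).$$
Up to errors $O(k^{-3/2})(\omega^2+\rho^2)$:

- the undamped step changes $\mathcal V_k$ by $-(4M/k)(\omega^2-\rho^2)$;
- the damping changes it by $-(8M/k)\rho^2$;
- replacing $k$ by $k+1$ leaves it unchanged.

Along solutions, therefore, $\mathcal V_{k+1}=(1-4M/k+O(k^{-3/2}))\mathcal V_k$ for large $k$. Multiplying these factors gives the bound. The finitely many early steps affect only the constant. ∎

*Proof of Lemma 5.* Let $\Phi$ be the bounded fundamental matrix. Let $h$ be the number of eigenvalues of $\mathbf M$ with nonnegative real part, counted with multiplicity, and let $a\ge0$ be their sum. We may assume $h\ge1$.

The exterior power $\wedge^h\Phi$ solves the system with matrix $\mathbf M^{[h]}+\Delta^{[h]}$, where the eigenvalues of the additive compound $\mathbf M^{[h]}$ are the sums of $h$ eigenvalues of $\mathbf M$ [16]. Among these sums, $a$ is simple and all others have smaller real part.

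Multiply a solution of the compound system by $e^{-at}$. Split it into a component $Z_1$ along this eigenvector and a complementary component $Z_2$. In a suitable norm,
$$\begin{aligned}\partial|Z_1|&\ge-c_1\|\Delta\|(|Z_1|+|Z_2|),\\ \partial|Z_2|&\le-c|Z_2|+c_1\|\Delta\|(|Z_1|+|Z_2|).\end{aligned}$$
The cone $|Z_2|\le|Z_1|$ is thus invariant for large $t$. A solution in this cone gives
$$\|\wedge^h\Phi(t)\|\ge c\exp\Big(at-2c_1\int_0^t\|\Delta\|\Big).$$
Since $\Phi$ is bounded and $\Delta\to0$, we get $a=0$. So the $h$ eigenvalues are imaginary; let $\mathcal C$ be their real generalized eigenspace. Moreover, the $h$th largest singular value of $\Phi$ satisfies
$$s_h(t)\ge c\exp\Big(-2c_1\int_0^t\|\Delta\|\Big). \tag{20}$$

Suppose first that $\Delta$ is integrable. Choose $\tau_j\to\infty$ with $\Phi(\tau_j)\to\Phi_*$. By (20), $\operatorname{rank}\Phi_*\ge h$. For each real $t$, $\Phi(\tau_j+t)\to e^{\mathbf Mt}\Phi_*$, so this limit is bounded on all of $\mathbb R$.

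The image of $\Phi_*$ therefore lies in $\mathcal C$, and equals it by dimension. Hence $e^{\mathbf Mt}$ is bounded for $t\ge0$. Under the hypothesis of (ii), also $\mathbf H\Phi_*=0$. Then $\mathbf H$ vanishes on $\mathcal C$, and $\mathbf He^{\mathbf Mt}\to0$.

Suppose instead that $\Delta=o(1/t)$. Then (20) gives $s_h(t)\ge t^{-o(1)}$. Split any solution into its stable component and its component $X_c\in\mathcal C$. The stable component is $O(1/t)$.

For $0\le s\le t^{1/h}$, variation of constants gives $e^{\mathbf Ms}X_c(t)=X_c(t+s)+O(1)=O(1)$. Let $\mathbf N$ be the nilpotent part of $\mathbf M$ on $\mathcal C$. Then $e^{\mathbf Ns}X_c(t)$ is a polynomial in $s$ of degree less than $h$, uniformly bounded on $[0,t^{1/h}]$. Rescaling this interval to $[0,1]$ shows that its linear coefficient satisfies $\mathbf NX_c(t)=O(t^{-1/h})$.

If $\mathbf N\ne0$, all columns of $\Phi(t)$ lie within $O(t^{-1/h})$ of $\ker\mathbf N\subset\mathcal C$, which has dimension less than $h$. This gives $s_h(t)=O(t^{-1/h})$, a contradiction. So $\mathbf N=0$, and $e^{\mathbf Mt}$ is bounded. ∎
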